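# The Worst-Case Iteration Complexity of Hybrid Spectral Gradient Projection Methods for Monotone Equations with Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract :** The hybrid spectral gradient projection method of Awwal et al. takes its trial step from a convex combination of two spectral parameters, and it converges for Lipschitz monotone mappings. We determine the number of iterations it needs in the worst case. Let the mapping have a modulus of continuity $\omega$ with $\omega(d)\ge d$, $\omega(d)/d$ nonincreasing and $\omega(d)/\sqrt d$ nondecreasing. Let $a(\epsilon)$ be the largest $d$ with $\omega(d)\le\epsilon\sqrt d$, and let $b=\omega^{-1}$. For fixed algorithmic parameters, normalized initial distance, dimension at least four and small tolerance $\epsilon$, the worst case is $1/a(\epsilon)+\epsilon^2/b(\epsilon)^4$, up to constant factors in the count and in $\epsilon$. This gives $\Theta(L^4\epsilon^{-2})$ for Lipschitz constant $L\ge1$ and $\Theta(\epsilon^{-2/(2\nu-1)})$ for Hölder exponent $\nu\in(1/2,1)$. The lower bounds hold on the nonnegative orthant and for all choices of the weights simultaneously, even when the spectral parameters of a fixed number of earlier iterations may be combined.

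**Keywords :** spectral gradient method; nonlinear monotone equations; projection method; lower bound; modulus of continuity

**2010 Mathematics Subject Classification :** 90C30; 90C56; 90C60

## 1 Introduction

Consider the problem of finding $x$ such that

$$F(x)=0,\qquad x\in\Omega, \tag{1.1}$$

where $\Omega\subset\mathbb R^n$ is closed and convex, and $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone: $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in\mathbb R^n$.

A common Jacobian-free approach combines the step size of Barzilai and Borwein [2] with the hyperplane projection of Solodov and Svaiter [13]. Zhang and Zhou [16] used it without constraints, and Yu et al. [15] treated (1.1). Mohammad and Abubakar [12] worked with a convex combination of two spectral parameters. In the hybrid spectral gradient (HSG) method of Awwal et al. [1], the Barzilai–Borwein parameter is combined with the positive parameter of Dai et al. [6], and the weight is determined by the angle between consecutive residuals. The theorem in [1] gives convergence for Lipschitz $F$, without a rate.

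Later work has weakened the assumptions for other algorithms. Gonçalves and Menezes [9] gave a framework based on safeguarded directions. Zhao et al. [17] and Hamiss et al. [11] designed projection methods that converge without Lipschitz continuity. Upper complexity bounds were obtained by Grapiglia and Chorobura [10] for derivative-free nonmonotone methods. Extragradient methods for Hölder operators were analyzed by Dang and Lan [8] and, for unconstrained equations, by Yoon et al. [14]. On the negative side, Barzilai–Borwein iterations without a line search can fail to converge [5, 7]. Those examples involve no hyperplane projection. We know of no earlier matching bounds for HSG.

In this paper we ask how far the guarantee in [1] can be improved, by a better analysis or by better weights. For the moduli described in Section 2, dimension $n\ge4$ and small $\epsilon$, Theorem 4.6 answers this up to constants. The worst case consists of two terms with different causes. The first arises because the spectral parameters are measured along the projected step, whose length can be the square of the trial length. The second arises because the line search accepts hyperplanes that nearly contain the current iterate. No choice of weights removes either term. These lower bounds concern the hybrid spectral family and not all algorithms for (1.1).

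Section 2 describes the methods and the assumptions. Section 3 proves the upper bound, and Section 4 constructs the problems that attain it.

## 2 Motivation and the class of methods

We write $\|\cdot\|$ for the Euclidean norm, $P_\Omega$ for the projection onto $\Omega$, and $d_+=\max\{d,0\}$. We identify $\mathbb C$ with $\mathbb R^2$.

Call $\omega$ an *admissible modulus* if $\omega(0)=0$ and, for $d>0$,

$$\omega(d)\ge d,\qquad \omega(d)/d\ \text{ is nonincreasing},\qquad \omega(d)/\sqrt d\ \text{ is nondecreasing}.$$

Such a function is a continuous increasing bijection of $[0,\infty)$. Examples are $Ld$ with $L\ge1$ and $\max\{d^\nu,d\}$ with $1/2\le\nu\le1$. Define

$$a(\epsilon)=\max\{d\ge0:\omega(d)\le\epsilon\sqrt d\},\qquad b(\epsilon)=\omega^{-1}(\epsilon),$$

with the convention $1/0=\infty$. The definitions give

$$\omega(d)\ge\omega(d_0)\min\{d/d_0,\sqrt{d/d_0}\}\quad(d_0>0), \tag{2.1}$$

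$$b(\epsilon)\le\epsilon,\qquad b(K\epsilon)\le K^2b(\epsilon)\quad(K\ge1). \tag{2.2}$$

We make the following assumptions.

**(Ai).** $F$ is monotone on $\mathbb R^n$, and $\|F(x)-F(y)\|\le\omega(\|x-y\|)$ for all $x,y$, where $\omega$ is admissible.

**(Aii).** Problem (1.1) has a solution $\bar x$ with $\|x_0-\bar x\|\le2$.

Monotonicity is imposed on $\mathbb R^n$ because trial points can leave $\Omega$; the proof in [1] also uses it at those points. The radius $2$ is a normalization. Replacing $F(x),\Omega,x_0,\epsilon$ by $F(Rx)/R,\Omega/R,x_0/R,\epsilon/R$ does not change any step size below.

**Algorithm 1 (hybrid spectral projection with arbitrary weights)**

**Step 0.** Fix $x_0\in\Omega$, $\kappa,\sigma,r,\epsilon>0$, $\rho\in(0,1)$ and an integer $m\ge1$. Set $k=0$.

**Step 1.** Stop if $\|F(x_k)\|\le\epsilon$.

**Step 2.** Put $\tau_0=1$. For $k\ge1$, let $\tau_k$ be any convex combination of the numbers

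$$\lambda_j=\frac{\|s_{j-1}\|^2}{\langle\bar y_{j-1},s_{j-1}\rangle},\qquad \gamma_j=\frac{\|s_{j-1}\|}{\|\bar y_{j-1}\|},\qquad \max\{1,k-m+1\}\le j\le k,$$

where $s_j=x_{j+1}-x_j$ and $\bar y_j=F(x_{j+1})-F(x_j)+rs_j$.

**Step 3.** Let $t_k$ be the largest $t\in\{\kappa\rho^j\tau_k:j=0,1,\dots\}$ with

$$\langle F(x_k-tF(x_k)),F(x_k)\rangle\ge\sigma t\|F(x_k)\|^2, \tag{2.3}$$

and put $z_k=x_k-t_kF(x_k)$.

**Step 4.** Stop if $z_k\in\Omega$ and $\|F(z_k)\|\le\epsilon$. Otherwise put

$$x_{k+1}=P_\Omega[x_k-\mu_kF(z_k)],\qquad \mu_k=\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2}. \tag{2.4}$$

**Step 5.** Increase $k$ by one and return to Step 1.

A *run* is any sequence generated in this way. Its *length* is the number of updates (2.4) that it performs. Unless stated otherwise, constants depend only on $\kappa,\rho,\sigma,r,m$.

**Remark 2.1.** HSG is the case $m=1$, $\tau_k=(1-\theta_k)\lambda_k+\theta_k\gamma_k$, where $\theta_k$ is the squared sine of the angle between $F(x_k)$ and $F(x_{k-1})$. Our $t_k$ is $\alpha_k\tau_k$ in the notation of [1]. A statement about every run also covers random weights and weights chosen with full knowledge of $F$.

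**Remark 2.2.** By monotonicity, the left side of (2.3) is nonincreasing in $t$. Hence the positive solutions of (2.3) form an interval $(0,\bar t\,]$ with $\bar t\le1/\sigma$, and equality holds only at $\bar t$. Moreover, $0<\gamma_j\le\lambda_j\le1/r$ whenever $s_{j-1}\ne0$. Lemma 3.1 shows that $s_{j-1}$ never vanishes.

## 3 Complexity Analysis

Throughout this section (Ai) and (Aii) hold. The distance from $x_k$ to the separating hyperplane is

$$\delta_k=\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|}>0.$$

The first lemma rests on the standard estimate of [13].

**Lemma 3.1.** *Every run satisfies $\sum_k\delta_k^2\le4$ and $\|s_k\|\ge\delta_k^2/4$.*

*Proof.* Monotonicity gives $\langle F(z_k),x_k-\bar x\rangle\ge\langle F(z_k),x_k-z_k\rangle$. Since $P_\Omega$ is nonexpansive,

$$\|x_{k+1}-\bar x\|^2\le\|x_k-\mu_kF(z_k)-\bar x\|^2\le\|x_k-\bar x\|^2-\delta_k^2 .$$

Summation gives the first assertion. Both distances are at most $2$, so $\delta_k^2\le4(\|x_k-\bar x\|-\|x_{k+1}-\bar x\|)\le4\|s_k\|$. □

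**Lemma 3.2.** *Let $c_1=\min\{\sigma/48,\rho/12,\rho/(6\sigma)\}$. At every update,*

$$\delta_k\ge\min\left\{\frac{\kappa\tau_k\epsilon}{3},\ \frac{c_1b(\epsilon)^2}{\epsilon}\right\}.$$

*Proof.* Write $b=b(\epsilon)$, $E=\|F(x_k)\|>\epsilon$ and $\ell=t_kE$. Call a step $t$ *short* if $\omega(tE)\le E/2$. For a short step, $z=x_k-tF(x_k)$ satisfies

$$\langle F(z),F(x_k)\rangle\ge E^2/2,\qquad \|F(z)\|\le3E/2. \tag{3.1}$$

A step that is not short satisfies $tE>b(\epsilon/2)\ge b/4$.

If $t_k$ is not short, then $\|F(z_k)\|\le3\omega(\ell)$. The function $d^2/\omega(d)$ is increasing, so (2.3) gives

$$\delta_k\ge\frac{\sigma\ell^2}{3\omega(\ell)}\ge\frac{\sigma b^2}{48\epsilon}.$$

If $t_k$ is short, then (3.1) gives $\delta_k\ge\ell/3$, which suffices when $t_k=\kappa\tau_k$. Otherwise $t_k/\rho$ was rejected. By (3.1), that step is either not short or larger than $1/(2\sigma)$. Thus $\ell\ge\rho\min\{b/4,\epsilon/(2\sigma)\}$, and the result follows from $\epsilon\ge b\ge b^2/\epsilon$. □

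**Theorem 3.3.** *Let (Ai) and (Aii) hold, and put $c_2=\kappa/(6(1+r))$. In every dimension, every run has length at most*

$$\max\left\{\frac1{a(c_2\epsilon)},\ \frac{4\epsilon^2}{c_1^2\,b(\epsilon)^4}\right\}.$$

*Proof.* Let $d_*$ be the reciprocal of this maximum. We may assume $d_*>0$. Put

$$\tau_*=\frac{d_*}{(1+r)\omega(d_*)}\le1.$$

Since $d_*\le a(c_2\epsilon)$, we have $\omega(d_*)\le c_2\epsilon\sqrt{d_*}$, and so $\kappa\tau_*\epsilon/3\ge2\sqrt{d_*}$.

If $\tau_k\ge\tau_*$, then Lemma 3.2 gives $\delta_k\ge2\sqrt{d_*}$, and Lemma 3.1 gives $\|s_k\|\ge d_*$. Consequently

$$\gamma_{k+1}\ge\frac{\|s_k\|}{(1+r)\omega(\|s_k\|)}\ge\tau_*.$$

As $\tau_0=1$, induction shows that $\tau_k\ge\tau_*$ and $\delta_k^2\ge4d_*$ at every update. By Lemma 3.1 there are at most $1/d_*$ updates. □

## 4 Worst-Case Test Problems

We use three problems. In each, $\Omega$ is the nonnegative orthant, as in all the experiments of [1], and

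$$\eta=2\epsilon.$$

Each problem extends to higher dimensions by appending zero coordinates to $F$, $x_0$ and $\bar x$. In the iterations that we count, $z_k\notin\Omega$, so only Step 1 can stop the method.

**Problem 1.** Let $F(u,v)=\eta(-v,u)$, $x_0=(1,0)$ and $\bar x=0$.

**Lemma 4.1.** *Every run on Problem 1 has length at least $\sigma^2/(2\eta^2)$.*

*Proof.* If $x_k=(u_k,0)$ with $0<u_k\le1$, then $z_k=(u_k,-t_k\eta u_k)$ and $x_{k+1}=(u_k/(1+t_k^2\eta^2),0)$. Since $t_k\le1/\sigma$, we get $u_k\ge1-k\eta^2/\sigma^2$. The residual $\eta u_k$ exceeds $\epsilon$ while $u_k>1/2$. □

In Problem 1, a trial step of length $T$ moves the iterate by about $T^2$. Problem 2 adds a square-root ramp, which drives the spectral parameters down. After the ramp has been passed, something must keep them small. For this we add two coordinates that circulate in a very small annulus and present a steep secant at every iteration. The next two lemmas construct them. The first is known [3], and we include a short proof.

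**Lemma 4.2.** *Let $S\subset\mathbb R^n$ be nonempty, let $c>0$, and let $H:S\to\mathbb R^n$ be bounded and satisfy*

$$\langle H(x)-H(y),x-y\rangle\ge c\|H(x)-H(y)\|^2\qquad(x,y\in S). \tag{4.1}$$

*Then $H$ has a bounded, Lipschitz, monotone extension to $\mathbb R^n$.*

*Proof.* By scaling, assume $c=1$. The set $\{(H(x),x-H(x)):x\in S\}$ is monotone, so it lies in the graph of a maximal monotone operator $\mathcal M$. Let $B$ be a closed ball containing $H(S)$ in its interior, with normal cone operator $N_B$. By Rockafellar's sum theorem, $\mathcal M+N_B$ is maximal monotone, because the domain of $\mathcal M$ meets the interior of $B$. By Minty's theorem, $(I+\mathcal M+N_B)^{-1}$ is everywhere defined and firmly nonexpansive (see [4] for both theorems). It takes values in $B$ and agrees with $H$ on $S$. □

Put $\mathcal A=\{\zeta\in\mathbb C:1\le|\zeta|^2\le3\}$ and $\Gamma(p)=1-(1+\mathrm i)p$.

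**Lemma 4.3.** *Let $0<p_1<p_2$. There are $\beta\in(0,1/100]$, $c_0>0$ and a bounded, Lipschitz, monotone map $H=(H_0,H_1):\mathbb R\times\mathbb C\to\mathbb R\times\mathbb C$ with the following properties.*

*(a) $H(0,\zeta)=(0,(1+\mathrm i)\zeta)$ for $|\zeta|\le2$.*

*(b) If $\zeta\in\mathcal A$, $p\ge p_1$, $|q/p-1|\le\beta$ and $p/2\le\tilde p\le2p$, then*

$$\zeta^+:=\zeta-\tilde p\,H_1(q,\Gamma(p)\zeta)\in\mathcal A.$$

*(c) If in addition $p\le p_2$, then $|\zeta^+-\zeta|\ge c_0$.*

*Proof.* Put $q_1=p_1/2$, $q_2=2p_2+1$ and $B=\{|\zeta|\le2+6q_2\}$. For $\alpha>0$ let

$$V(\zeta)=-\mathrm i\zeta+\alpha(|\zeta|^2-2)\zeta.$$

The number $\operatorname{Re}(-\mathrm i/\Gamma(q))=q/|\Gamma(q)|^2$ is bounded away from zero on $[q_1,q_2]$. We can therefore fix $\alpha$ so small that $\zeta\mapsto V(\zeta/\Gamma(q))$ is strongly monotone on $B$, uniformly in $q\in[q_1,q_2]$.

There is $\beta_0>0$ such that, for $\zeta\in\mathcal A$, $|\chi-1|\le\beta_0$ and $0\le t\le\beta_0$,

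$$\zeta-tV(\chi\zeta)\in\mathcal A,\qquad |V(\chi\zeta)|\ge1/2. \tag{4.2}$$

The second assertion holds because $|V|\ge1$ on $\mathcal A$. For the first, write

$$|\zeta-tV(\chi\zeta)|^2-|\zeta|^2=-2t\big[\alpha(|\zeta|^2-2)|\zeta|^2+O(\beta_0)\big].$$

For small $\beta_0$, this change is at most $1/2$ in absolute value. It is nonnegative when $|\zeta|^2\le3/2$ and nonpositive when $|\zeta|^2\ge5/2$. This proves (4.2).

Put $c_*=\beta_0/(4q_2)$ and $\beta=\min\{\beta_0/3,1/100\}$. Define $g$ on $[0,q_2]\times B$ by

$$g(0,\zeta)=(1+\mathrm i)\zeta,\qquad g(q,\zeta)=c_*V(\zeta/\Gamma(q))\quad(q_1\le q\le q_2),$$

and by linear interpolation in $q$ on $[0,q_1]$. Then $g$ is Lipschitz, and it is strongly monotone in $\zeta$ uniformly in $q$. Let $\psi(q)=\min\{1,(q_2-q)_+\}$. On the set

$$S=\{(q,\zeta):q\ge0,\ |\zeta|\le2+6q\}$$

define

$$H(q,\zeta)=\big(K\min\{q,q_2\},\ \psi(q)^2g(q,\zeta)\big),$$

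where the second component is zero for $q\ge q_2$. This map is bounded.

We verify (4.1) for large $K$. Take $(q,\zeta),(q',\zeta')\in S$ with $q\le q'$. Let $\Delta H$ be the difference of their images, and let $\Pi$ be the inner product in (4.1). Below, $c$ and $C$ are positive constants independent of $K$. If $q\ge q_2$, then $\Delta H=0$. Two cases remain.

*Case $q'\le q_2$.* Put $X=\psi(q)|\zeta-\zeta'|$ and $Y=q'-q$. Since $\psi$ is nonincreasing and $1$-Lipschitz,

$$\big|H_1(q,\zeta)-H_1(q',\zeta')-\psi(q)^2\big(g(q,\zeta)-g(q,\zeta')\big)\big|\le C\psi(q)Y.$$

Hence $\Pi\ge cX^2-CXY+KY^2$ and $\|\Delta H\|\le C(X+Y)+KY$.

*Case $q<q_2<q'$.* Put $Y=q_2-q$ and $Z=q'-q\ge Y$. We have $|H_1(q,\zeta)|\le C\psi(q)^2$, $|\zeta-\zeta'|\le C(1+Z)$ and $\psi(q)^2(1+Z)\le2YZ$. Hence $\Pi\ge(K-C)YZ$ and $\|\Delta H\|\le(K+C)Y$.

For a fixed large $K$, both cases give (4.1). We extend $H$ by Lemma 4.2.

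Property (a) is immediate. Under the hypotheses of (b), we have $q\ge q_1$ and $p\le2q$, so $(q,\Gamma(p)\zeta)\in S$. If $q\ge q_2$, then $\zeta^+=\zeta$. Otherwise $\zeta^+=\zeta-tV(\chi\zeta)$, where

$$t=\tilde p\,c_*\psi(q)^2\le\beta_0,\qquad \chi=\Gamma(p)/\Gamma(q).$$

Since $|\Gamma(q)|\ge q$, we have $|\chi-1|\le\sqrt2\,\beta p/q\le\beta_0$. Thus (4.2) proves (b). If $p\le p_2$, then $\psi(q)=1$, and (4.2) proves (c) with $c_0=p_1c_*/4$. □

From now on, $H,\beta,c_0$ are given by Lemma 4.3 with

$$p_1=\kappa/4,\qquad p_2=2^{1+m/2}\kappa.$$

Fix a constant $M$ such that

$$M\ge\max\{1,r,\kappa\sigma/\rho\},\qquad 2p_2^2/M^2\le\min\{1/10,c_0/2\}. \tag{4.3}$$

**Problem 2.** Let $0<h\le\eta$ and $\phi(d)=\min\{\sqrt{d_+},d_+/h\}$. Write points of $\mathbb R^4=\mathbb R\times\mathbb R\times\mathbb C$ as $x=(u,v,1+\mathrm i+h^2\zeta)$, and put $q=-Mv/h$. Let $F=\eta G$, where

$$G(x)=\big(-v+M\phi(u-1),\ \ u-M^2h^2H_0(q,\zeta),\ \ MhH_1(q,\zeta)\big).$$

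The starting point has $(u,v,\zeta)=(1+M^2\eta^2,0,1)$, and the solution $\bar x$ has $(u,v,\zeta)=(0,0,0)$.

**Lemma 4.4.** *There are constants $\eta_0,C_1>0$ such that the following holds for $0<h\le\eta\le\eta_0$. Problem 2 is monotone, satisfies (Aii), and has*

$$\|F(x)-F(y)\|\le\eta d+C_1\eta\min\{\sqrt d,d/h\},\qquad d=\|x-y\|. \tag{4.4}$$

*Every run on it has length at least $\beta/(c_0h^2)$.*

*Proof.* In $\langle G(x)-G(y),x-y\rangle$, the linear terms cancel and the term containing $\phi$ is nonnegative. The remaining terms equal $Mh^3$ times the corresponding inner product for $H$ in the variables $(q,\zeta)$. So $F$ is monotone.

The increment of $\phi$ is at most $\min\{\sqrt d,d/h\}$. If $Mh\le1$, the increments of $q$ and $\zeta$ are at most $d/h^2$. The terms containing $H$ then change by at most a constant times $\min\{h,d/h\}\le\min\{\sqrt d,d/h\}$. This proves (4.4). Assumption (Aii) holds for small $\eta_0$. We also require $M^2\eta_0^2\le\beta$.

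Put $\xi_k=u_k-1$ and $D_k=\max\{\xi_k,h^2\}$. Our induction hypothesis is

$$v_k=0,\qquad \zeta_k\in\mathcal A,\qquad -kc_0h^2\le\xi_k\le M^2\eta^2, \tag{4.5}$$

together with

$$D_j\ge\frac{D_{j-1}}2,\qquad \frac h{4M}\le\eta\gamma_j\le\eta\lambda_j\le\frac{2\sqrt{D_{j-1}}}M\qquad(1\le j\le k). \tag{4.6}$$

It holds for $k=0$. Assume it for some $k\le\beta/(c_0h^2)$. Then $|\xi_k|\le\beta$, and Lemma 4.3(a) gives

$$G(x_k)=\big(M\phi(\xi_k),\ u_k,\ Mh(1+\mathrm i)\zeta_k\big). \tag{4.7}$$

In particular, $\|F(x_k)\|\ge\eta u_k>\epsilon$.

*The line search.* By (4.6), or by $D_0=M^2\eta^2$ when $k=0$,

$$\frac h{4M}\le\eta\tau_k\le\frac{2^{1+m/2}\sqrt{D_k}}M .$$

All trial steps are at most $\kappa\max\{1,1/r\}$, and $H$ is bounded. Therefore $G=(0,u_k,0)+O(\eta)$ at $x_k$ and at every trial point, uniformly in $h$ and $k$. For small $\eta_0$, it follows that every trial $t\le1/(2\sigma)$ is accepted and that $1/2\le\mu_k/t_k\le1.01$.

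Put $T=\eta t_k$ and $p=MT/h$. Either $t_k=\kappa\tau_k$ or $t_k\ge\rho/(2\sigma)$. In both cases, using (4.3) and $h\le\eta$,

$$p\ge p_1,\qquad T\le p_2\sqrt{D_k}/M. \tag{4.8}$$

*The update.* By (4.7), the point $z_k$ has

$$u=u_k-TM\phi(\xi_k),\qquad v=-Tu_k<0,\qquad q=pu_k,\qquad \zeta=\Gamma(p)\zeta_k.$$

Lemma 4.3(b) applies with $\tilde p=p\mu_k/t_k$. The second coordinate of $x_k-\mu_kF(z_k)$ is negative, and its other three coordinates are positive. Hence $v_{k+1}=0$ and $\zeta_{k+1}=\zeta_k^+\in\mathcal A$. The first coordinate decreases by

$$\Delta:=\xi_k-\xi_{k+1}=\frac{\mu_k}{t_k}\Big[T^2u_k+TM\phi\big(\xi_k-TM\phi(\xi_k)\big)\Big]>0.$$

The second term in brackets vanishes unless $\xi_k>0$ and $\vartheta:=TM\phi(\xi_k)/\xi_k<1$. In that case it is at most $\vartheta\sqrt{1-\vartheta}\,\xi_k\le0.385\,\xi_k$, because $\phi(d)/\sqrt d$ is nondecreasing. With (4.3) and (4.8), we obtain

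$$\Delta\le\tfrac25(\xi_k)_++\min\{\tfrac1{10},\tfrac{c_0}2\}D_k. \tag{4.9}$$

If $\xi_k\ge h^2$, this gives $\xi_{k+1}\ge\xi_k/2$. Thus $D_{k+1}\ge D_k/2$ in all cases.

*The new secant.* Put $W=h^2|\zeta_{k+1}-\zeta_k|$, so that $\|s_k\|^2=\Delta^2+W^2$. Formula (4.7) also holds at $x_{k+1}$, and so

$$Q:=\langle G(x_{k+1})-G(x_k),s_k\rangle=M\big(\phi(\xi_k)-\phi(\xi_{k+1})\big)\Delta+\frac MhW^2.$$

We claim that

$$Q\ge\frac{M}{2\sqrt{D_k}}\|s_k\|^2. \tag{4.10}$$

If $\xi_{k+1}\ge0$, this holds because $h\le\sqrt{D_k}$ and $\phi'\ge1/(2\sqrt{D_k})$ almost everywhere on $(0,\xi_k)$.

If $\xi_{k+1}<0$, then $\xi_k<h^2$. Hence $D_k=h^2$, and $p\le p_2$ by (4.8). Also $(\xi_k)_+\le\Delta$, so (4.9) gives $\Delta\le c_0h^2$. Lemma 4.3(c) gives $W\ge c_0h^2\ge\Delta$. Therefore $W^2\ge\|s_k\|^2/2$, and (4.10) follows again.

In both cases (4.5) holds at $k+1$, and (4.10) gives $\eta\lambda_{k+1}\le2\sqrt{D_k}/M$. Finally, (4.7) and (4.3) give

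$$\|\bar y_k\|\le\big(\sqrt2\,\eta M/h+\eta+r\big)\|s_k\|\le(4\eta M/h)\|s_k\|,$$

so $\eta\gamma_{k+1}\ge h/(4M)$. This completes the induction. An update is therefore performed at every $k\le\beta/(c_0h^2)$. □

In the last problem the two spectral parameters nearly coincide, so the weights hardly move the backtracking grid. We place the boundary of the acceptance interval next to a grid point.

Let $f_1(R)=2\min\{(R-1)_+,3\}$ and $f_2(R)=\min\{R,(4-R)_+\}$. Define $J:\mathbb C\to\mathbb C$ by $J(0)=0$ and

$$J(\zeta)=\big(f_1(|\zeta|)-\mathrm if_2(|\zeta|)\big)\zeta/|\zeta|.$$

This map is bounded and Lipschitz, and $J(\zeta)=-\mathrm i\zeta$ for $|\zeta|\le1$. It is also monotone. Indeed, in the polar frame at radius $R$, the symmetric part of its Jacobian has diagonal entries $f_1'\ge0$ and $f_1/R\ge0$, and off-diagonal entries of modulus $|f_2'-f_2/R|/2$. The latter vanish unless $2<R<4$. There they equal $2/R\le1$, while $f_1'=2$ and $f_1/R\ge1$.

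**Problem 3.** Let $L=r/(\kappa\rho^j)-\sigma>0$ for an integer $j\ge0$. Put $\ell=\eta/L$ and $\vartheta=\eta\ell/r+\eta^2/(2r^2)$, and assume

$$\ell\le1/4,\qquad \rho(1+\vartheta)<1,\qquad (L+\sigma)\vartheta\le\sigma. \tag{4.11}$$

Let $w=(\ell,\sqrt{1-\ell^2},0)$, and let $e_1,e_2,e_3$ be the standard basis. For $x=(u,\zeta)\in\mathbb R\times\mathbb C$ define

$$F(x)=\eta\,P_{[-1,1]}\big(\langle w,x\rangle/\ell\big)\,w+\eta\,\big(0,J(\zeta/\ell)\big).$$

Take $x_0=e_1$ and $\bar x=0$. Both terms of $F$ are monotone. For an absolute constant $C_2\ge1$,

$$\|F(x)-F(y)\|\le C_2\min\{\eta,L\|x-y\|\}. \tag{4.12}$$

**Lemma 4.5.** *Every run on Problem 3 has length at least $L^4/(32\sigma^2\eta^2)$.*

*Proof.* Suppose $x_k=u_ke_1$ with $0<u_k\le1$. Then $F(x_k)=\eta u_kw$. For $0\le t\le1/L$, the trial point lies in the region where $F$ is linear, and

$$F(x_k-tF(x_k))=\eta u_k\big[(1-tL)w+tL\sqrt{1-\ell^2}\,e_3\big]. \tag{4.13}$$

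Equality holds in (2.3) at $t=1/(L+\sigma)$. By Remark 2.2, a trial is accepted exactly when $t\le1/(L+\sigma)$.

All coordinates of $F(z_k)$ are thus positive, and $\|\mu_kF(z_k)\|\le t_k\eta u_k\le\ell u_k$. It follows that $x_{k+1}=u_{k+1}e_1$ with $(1-\ell)u_k\le u_{k+1}<u_k$. In particular, $u_1\ge3/4$.

For $k\ge1$ we have $\bar y_{k-1}=-\|s_{k-1}\|(\eta w+re_1)$, and so

$$1/\lambda_k=r+\eta\ell,\qquad 1/\gamma_k=\sqrt{r^2+2r\eta\ell+\eta^2}.$$

Whatever the weights,

$$r\le1/\tau_k\le r(1+\vartheta). \tag{4.14}$$

The trial $t=\kappa\rho^j\tau_k$ therefore satisfies $L+\sigma\le1/t\le(L+\sigma)(1+\vartheta)$. It is accepted, and by (4.11) all earlier trials are rejected. Also by (4.11), $1/t_k\le L+2\sigma$, that is, $1-t_kL\le2\sigma t_k$. Now (2.4) and (4.13) give

$$u_k-u_{k+1}=\frac{t_k(1-t_kL)^2\,\eta\ell\,u_k}{(1-t_kL)^2+t_k^2L^2(1-\ell^2)}\le\frac{8\sigma^2t_k\eta\ell}{L^2}\le\frac{8\sigma^2\eta^2}{L^4}.$$

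The method cannot stop before $u_k\le1/2$, which proves the lemma. □

Let $\overline N_n(\omega,\epsilon)$ be the supremum of the lengths of all runs on all problems in $\mathbb R^n$ satisfying (Ai) and (Aii). Let $\underline N_n(\omega,\epsilon)$ be the supremum, over those problems with $\Omega=\mathbb R^n_+$, of the length of the *shortest* run. The worst case of HSG, and of every other rule for the weights, lies between these two numbers.

**Theorem 4.6.** *There are $c,C>0$, depending only on $\kappa,\rho,\sigma,r,m$, such that for every $n\ge4$, every admissible $\omega$ and every $0<\epsilon\le c/\omega(1)^2$,*

$$c\left(\frac1{a(C\epsilon)}+\frac{\epsilon^2}{b(\epsilon)^4}\right)\le\underline N_n(\omega,\epsilon)\le\overline N_n(\omega,\epsilon)\le C\left(\frac1{a(c\epsilon)}+\frac{\epsilon^2}{b(\epsilon)^4}\right).$$

*Proof.* The upper bound is Theorem 3.3. For the lower bound it suffices to treat the two terms separately. We write $\gtrsim$ for an inequality up to a constant. Since $\omega(1)\ge1$, we may assume $\eta\le\min\{\eta_0,1/2\}$. Problem 1 then satisfies (Ai), so

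$$\underline N_n\gtrsim\epsilon^{-2}. \tag{4.15}$$

*The first term.* Put $a_*=a(4C_1\epsilon)$. If $a_*\ge\eta^2$, then (4.15) suffices. Otherwise choose $h$ with $a_*<h^2\le\eta^2$. Then $\omega(h^2)\ge2C_1\eta h$, and (2.1) gives

$$\omega(d)\ge2C_1\eta\min\{\sqrt d,d/h\}.$$

Each term on the right of (4.4) is therefore at most $\omega(d)/2$, and Problem 2 satisfies (Ai). Letting $h^2\downarrow a_*$ in Lemma 4.4 gives $\underline N_n\gtrsim1/a_*$, including the case $a_*=0$.

*The second term.* Put $b=b(\epsilon)$, $b'=b(C_2\eta)$ and $\bar L=\eta/b'$. By (2.2), $b\le b'\le4C_2^2b$, so it suffices to prove $\underline N_n\gtrsim\bar L^4/\epsilon^2$. When $\bar L$ is below a fixed constant, this follows from (4.15).

When $\bar L$ exceeds a sufficiently large constant, choose the largest $j\ge0$ for which $L=r/(\kappa\rho^j)-\sigma\le\bar L$. Then $L\ge\rho\bar L-\sigma\ge\rho\bar L/2\ge1$. By (2.1),

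$$\omega(d)\ge C_2\eta\min\{1,d/b'\}\ge C_2\min\{\eta,Ld\},$$

so (4.12) implies (Ai). Since $b\le1$, we have $\epsilon=\omega(b)\le\omega(1)\sqrt b$. Hence

$$L\eta^2\le\eta^3/b\le8\omega(1)^2\epsilon\le8c.$$

As $L\ge1$, we also have $\ell\le\eta$ and $\vartheta\le(1/r+1/(2r^2))\eta^2$. Thus (4.11) holds when $c$ is small enough, and Lemma 4.5 gives the required bound. □

Table 1 evaluates Theorem 4.6. Each modulus is given on $(0,1]$ and continued by $\omega(d)=\omega(1)d$ for $d>1$.

**Table 1:** Worst-case number of iterations for $n\ge4$ and small $\epsilon$

| $\omega(d)$ | Iterations | Attained by |
|---|---|---|
| $Ld$, $L\ge1$ | $\Theta(L^4\epsilon^{-2})$ | Problems 1 and 3 |
| $d\log(e^2/d)$ | $\Theta(\epsilon^{-2}\log^4(1/\epsilon))$ | Problem 3 |
| $d^\nu$, $1/2<\nu<1$ | $\Theta(\epsilon^{-2/(2\nu-1)})$ | Problem 2 |
| $2\sqrt d/\log(e^2/d)$ | $\exp(\Theta(1/\epsilon))$ | Problem 2 |
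| $\sqrt d$ | $\infty$ | Problem 2, $h\downarrow0$ |

In the Hölder case, $a(\epsilon)=\epsilon^{2/(2\nu-1)}$ and $b(\epsilon)=\epsilon^{1/\nu}$. The first term dominates because

$$\frac2{2\nu-1}-\Big(\frac4\nu-2\Big)=\frac{4(1-\nu)^2}{\nu(2\nu-1)}>0.$$

The next result shows what the usual safeguard on the spectral parameter achieves.

**Corollary 4.7.** *Fix $0<\underline\tau<1/r$, and replace $\tau_k$ by $\max\{\tau_k,\underline\tau\}$ for $k\ge1$. For $n\ge3$, admissible $\omega$ and $\epsilon\le c/\omega(1)^2$, both worst-case lengths are then $\Theta(\epsilon^2/b(\epsilon)^4)$. Here the constants also depend on $\underline\tau$.*

*Proof.* Lemmas 3.1 and 3.2 hold for any positive $\tau_k$. They now give $\delta_k\gtrsim b(\epsilon)^2/\epsilon$, and hence the upper bound. Lemma 4.1 is unchanged. By (4.14), the safeguard is inactive on Problem 3 when $c$ is small. The proof for the second term of Theorem 4.6 therefore applies. □

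**Remark 4.8.** Suppose that, in addition to the safeguard, (2.3) is replaced by the familiar extragradient test $\|F(z)-F(x_k)\|\le\|F(x_k)\|/2$ (compare [8, 14]). Every short step is then accepted, and every accepted step satisfies (3.1). Hence $\delta_k\gtrsim b(\epsilon)$, and the length is $O(b(\epsilon)^{-2})$. This is $O(L^2\epsilon^{-2})$ in the Lipschitz case and $O(\epsilon^{-2/\nu})$ in the Hölder case. The excess over these rates in Table 1 is thus caused by the method.

## 5 Conclusions

We determined, up to constants in the count and the tolerance, the worst-case iteration complexity of hybrid spectral gradient projection methods for every admissible modulus of continuity, in dimension at least four and for small tolerances. The angle-based weight of HSG has the same worst case, in this sense, as every other weight. In the Lipschitz case the count grows as the fourth power of the Lipschitz constant, and in the Hölder case its exponent tends to infinity as $\nu\downarrow1/2$. A lower safeguard on the spectral parameter removes the first of the two terms, and a different line search then improves the second. Our test problems depend on $\epsilon$, and we have not determined the worst case of the unmodified method in dimensions below four.
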